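# How many products of constraints does Lasserre's hierarchy need on the simplex?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\lambda_{k,s}$ be the order-$k$ Lasserre bound for minimizing a polynomial over the simplex in $\mathbb R^n$, with all products of at most $s$ variables listed as constraints. Stilck França and Mai list products of every length in order to obtain moment vectors of bounded $\ell_1$-norm. We ask whether a high order $k$ can make up for a bounded length $s$, uniformly in $n$. It cannot. For all $s$, $k$ and $\varepsilon>0$, we construct a graph with stability number at most $2s$ whose Motzkin–Straus program has $\lambda_{k,s}\le\varepsilon$. Hence, for $2\le s\le 2k$, the worst error on quadratic forms with entries in $[0,1]$ lies between $1/(2s)$ and $1/s$, whatever the order. We also show that the largest $\ell_1$-norm of the feasible moments of degree $s+1$ is $\Theta_k(n^{1/(4K)})$, where $K=k-\lceil s/2\rceil\ge1$.

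**Keywords:** polynomial optimization, Lasserre's hierarchy, simplex, preordering, pseudo-moments, stability number, cut norm

## 1 Introduction

The strength of Lasserre's hierarchy [9] depends on how the feasible set is described. On the simplex, the inequalities $x_i\ge0$ can be supplemented by their products. These are redundant as constraints, but each receives its own sum-of-squares (SOS) multiplier.

This choice matters in the quantum algorithms of Stilck França and Mai [15], whose accuracy is governed by the $\ell_1$-norm of a moment vector. To bound that norm independently of $n$, they either include all $2^n-1$ squarefree monomials as constraints [15, Theorem 4] or require every moment to be nonnegative [15, Theorem 6]. In both versions the products become longer as the order grows.

It is natural to ask whether short products suffice. Pairwise products already bound the second moments, and in fixed dimension the hierarchy converges with no products at all. One might therefore expect pairwise products and a high order to solve quadratic problems to any accuracy, at an order independent of $n$.

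We show that this fails for every fixed length. Up to a factor of two, the dimension-free error is determined by the length of the products alone. We also determine how fast the $\ell_1$-norm grows at the first degree that the products do not cover.

Section 2 states the results and compares them with earlier work. Section 3 shows how to repair a functional that is almost feasible in the cut norm. Section 4 derives the main theorems, and Section 5 lists open questions. The longer proofs are in Appendix A.

## 2 Background and summary of results

### 2.1 Polynomial optimization over the simplex

Let $h=1-\sum_ix_i$, let $\Delta_n=\{x\in\mathbb R^n_+:h(x)=0\}$, and let $f^\star=\min_{\Delta_n}f$. For $1\le s\le2k$ and $\deg f\le 2k$, define

$$\lambda_{k,s}(f)=\sup\Big\{\lambda:\ f-\lambda=\sum_{I\subseteq[n],\,|I|\le s}\sigma_I\prod_{i\in I}x_i+\psi h\Big\},\tag{1}$$

where each $\sigma_I$ is SOS, $\psi$ is a polynomial, and every term has degree at most $2k$. The case $s=1$ uses the quadratic module, and $s=2k$ uses the full preordering.

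For $z\in[n]^j$, write $x_z=x_{z_1}\cdots x_{z_j}$. Let $\mathcal L_{k,s}$ be the set of linear functionals $L$ on $\mathbb R[x]_{2k}$ with $L(1)=1$ and

$$L(hq)=0\quad(\deg q<2k),\qquad L(x_zq^2)\ge0\quad(z\in[n]^j,\ 0\le j\le s,\ j+2\deg q\le2k).\tag{2}$$

Repeated indices add no constraints, since squares can be absorbed into $q^2$. After eliminating $x_n$, the uniform measure on $\Delta_n$ is strictly feasible. Semidefinite duality therefore gives

$$\lambda_{k,s}(f)=\inf\{L(f):L\in\mathcal L_{k,s}\}.\tag{3}$$

For a graph $G$ with adjacency matrix $A_G$, put $f_G=x^\top(I+A_G)x$. The Motzkin–Straus theorem [12] states that $f_G^\star=1/\alpha(G)$, where $\alpha(G)$ is the stability number.

### 2.2 Our contribution

We study two quantities:

$$e(k,s)=\sup_{n}\ \sup_{f=x^\top Qx,\ Q\in[0,1]^{n\times n}}\big(f^\star-\lambda_{k,s}(f)\big),\qquad N_{k,s}(n)=\sup_{L\in\mathcal L_{k,s}}\sum_{z\in[n]^{s+1}}|L(x_z)|.$$

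- **Case 1: Standard quadratic programs** (Section 4.3). For $2\le s\le 2k$, the error $e(k,s)$ is of order $1/s$ uniformly in $k$. On graphs with $\alpha(G)\le2s$, no fixed order guarantees a lower bound on $f_G^\star$ that stays away from zero.
- **Case 2: The $\ell_1$-norm of the moments** (Section 4.4). In each degree $j\le s$, we have $\sum_{z\in[n]^j}|L(x_z)|=1$. In degree $s+1$, the largest value of this sum grows as a power of $n$, and we find the exponent.

| Quantity | Range | Lower bound | Upper bound | Result |
|---|---|---|---|---|
| $e(k,s)$ | $2\le s\le2k$ | $1/(2s)$ | $1/s$, essentially [5] | Corollary 1 |
| $N_{k,s}(n)$ | $K=k-\lceil s/2\rceil\ge1$ | $\gamma_k\,n^{1/(4K)}$ | $n^{1/(4K)}$ | Theorem 2 |

Remark 1 transfers both lower bounds to the description of the simplex used in [15].

### 2.3 Comparison with other work

Bomze and de Klerk [5] obtained dimension-free errors for quadratic forms using products alone. De Klerk, Laurent and Parrilo [6] extended this to forms of any fixed degree. Our lower bound says that SOS multipliers of any fixed degree improve the worst-case quadratic guarantee $1/s$ by at most a factor of two.

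In fixed dimension the picture is different. Laurent and Vargas [10] compare the extremes $s=1$ and $s=2k$, and show that $x_1x_2$ has no exact certificate with $s=1$ on $\Delta_3$. Baldi and Slot [3] prove a quantitative separation of this kind on the square. Those errors tend to zero with $k$. Indeed, the recent announcement [16] gives the rate $O(k^{-4})$ on the simplex already for $s=1$, with constants depending on the instance.

At the first order, graphs with bounded stability number and unbounded theta number are classical [1]. In the higher-order lower bounds for cliques [4, 11], the clique number grows with the order. Here the stability number is fixed while the order is arbitrary. We know of no earlier lower bound of this kind for $s\ge2$.

De Klerk and Pasechnik [7] conjectured certificates for $f_G$ whose degree depends only on $\alpha(G)$. By Theorem 1, any such certificates for the class $\alpha(G)\le2s$ must use products of more than $s$ variables.

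Our proofs use several known ideas:

- Writing a moment matrix as a positive main term plus pseudorandom noise, with terms indexed by small graphs, comes from [4, 11].
- Positivity under gluing along labelled vertices is the setting of [8, 13].
- Grothendieck's inequality is applied to the cut norm as in [2].
- The closest precedent we know for Proposition 2 is the construction in [14] of sparse quasirandom graphs with too few triangles. We need the cliques to be absent altogether.

## 3 Preliminaries

### 3.1 Notation and definitions

A *test* is a function with values in $[-1,1]$. The cut norm of a matrix $E$ is
$$\|E\|_\square=\max_{g,g'\text{ tests}}\Big|\sum_{a,b}E(a,b)g(a)g'(b)\Big|.$$
We identify a graph $H$ with its edge set, and write $H[I]$ for the subgraph induced on $I$. Expectations over finite sets are uniform unless stated otherwise.

A symmetric tensor $Y$ on $[n]^{2k}$ defines a functional by $L_Y(x_z)=\sum_{z'}Y(z,z')$. It satisfies the equations in (2).

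For each $0\le j\le s$, fix a partition of the positions

$$[2k]=S\sqcup A\sqcup B\sqcup O,\qquad|S|=j,\quad|A|=|B|=k-\lceil j/2\rceil,\quad|O|\le1.\tag{4}$$

The *slice* of a tensor $Z$ at $z\in[n]^S$ is the matrix $Z_z(a,b)=\sum_oZ(z,a,b,o)$. Choosing the tests separately for each $z$ gives

$$\sum_z\|Z_z\|_\square=\max_{g,g'}\Big|\sum Z(z,a,b,o)\,g(z,a)\,g'(z,b)\Big|\le\|Z\|_{\ell_1}.\tag{5}$$

The *defect* of a symmetric tensor is
$$\operatorname{def}(Y)=\sum_{j=0}^s\ \sum_{z\in[n]^j}\ \min_{P\succeq0}\|Y_z-P\|_\square.$$

### 3.2 Repairing an almost feasible functional

The next lemma removes a small defect at a cost independent of $n$.

**Lemma 1.** *There is a constant $C_k$ with the following property. For every symmetric $Y$, there is a positive measure $\mu$ on $\Delta_n$ of mass at most $C_k\operatorname{def}(Y)$ such that $q\mapsto L_Y(q)+\int q\,d\mu$ satisfies (2).*

*Proof.* Write $Y_z=P_z+E_z$, with $P_z\succeq0$ attaining the minimum above. By semidefinite duality,
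$$\min\Big\{\sum_ad(a):d\ge0,\ \operatorname{diag}(d)+E_z\succeq0\Big\}=\max\{-\operatorname{tr}(E_zX):X\succeq0,\ X_{aa}\le1\}.$$
Grothendieck's inequality (see [2]) bounds the right side by $2\|E_z\|_\square$. Let $d_z$ be a minimizer.

Modulo $h$, we may take $q$ in (2) to be a form $\sum_{a\in[n]^A}q(a)x_a$ with symmetric coefficients. Then
$$L_Y(x_zq^2)\ge-\sum_ad_z(a)q(a)^2.$$

Let $\mu_{z,a}$ be the uniform probability measure on the face of $\Delta_n$ spanned by the indices occurring in $(z,a)$. The quadratic form $q\mapsto\int x_zq^2\,d\mu_{z,a}$ is positive definite on forms of degree $|A|$ in the variables of that face. Up to relabelling, the number of pairs $(z,a)$ is bounded in terms of $k$. Hence $\int x_zq^2\,d\mu_{z,a}\ge c_k\,q(a)^2$ for some $c_k>0$.

The measure $\mu=c_k^{-1}\sum_{j,z,a}d_z(a)\mu_{z,a}$ has the required properties. ∎

## 4 Relaxations with products of bounded length

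The quadratic lower bound has two ingredients. The first is a signed random graph that violates Turán's theorem. The second realizes its outcomes inside a single clique-free graph.

### 4.1 Signed random graphs without large cliques

**Proposition 1.** *Let $s\ge1$ and $p\in(0,1)$. For every finite set $V$, there is a signed measure $\nu$ of total mass one on the graphs with vertex set $V$. These measures are invariant under relabelling, are compatible with taking induced subgraphs, and satisfy the following.*

*(i) If $|V|\le2s$, the edges are independent and each has probability $p$.*

*(ii) If $H$ contains $K_{2s+1}$, then $\nu(H)=0$.*

*(iii) Let $V=S\sqcup A\sqcup B$ with $|S|\le s$. If graphs $H_1$ on $S\cup A$ and $H_2$ on $S\cup B$ induce the same graph $T$ on $S$, then*
$$\nu\big(H[S\cup A]=H_1,\ H[S\cup B]=H_2\big)=\frac{\nu(H_1)\,\nu(H_2)}{\nu(T)}.$$

The proof is in Appendix A.1.

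### 4.2 Clique-free graphs whose edges are invisible to product tests

A *weight system* on $[R]$ consists of nonempty finite sets $V_1,\dots,V_R$ and, for each pair $ij$, a nonnegative rational function $w_{ij}$ on $V_i\times V_j$. For a graph $H$ on $[R]$, put $w_H(v)=\prod_{ij\in H}w_{ij}(v_i,v_j)$.

For a function $\Phi$ on $\prod_iV_i$ and a pair $e=ij$, define
$$\|\Phi\|_e=\max|\mathbb E[\Phi gg']|,$$
where the test $g$ does not depend on $v_j$ and the test $g'$ does not depend on $v_i$. Equivalently, fix the other coordinates, divide the cut norm of the resulting matrix by $|V_i||V_j|$, and average.

**Proposition 2.** *For all $R\ge m\ge2$ and $\delta>0$, there is a weight system on $[R]$ such that:*

*(i) $w_H\equiv0$ whenever $H$ is a clique on $m$ vertices;*

*(ii) $\|w_H-w_{H-e}\|_e\le\delta$ whenever $H$ is $K_m$-free and $e\in H$.*

The proof is in Appendix A.2.

Property (ii) also controls marginals. A test depending only on the coordinates $v_I$ ignores an endpoint of every edge outside $H[I]$. Deleting those edges one at a time gives, for $K_m$-free $H$,

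$$\mathbb E\,\big|\mathbb E[w_H\mid v_I]-w_{H[I]}\big|\le\delta\,|H\setminus H[I]|.\tag{6}$$

### 4.3 Standard quadratic programs

We can now prove the main theorem.

**Theorem 1.** *For all $1\le s\le2k$ and $\varepsilon\in(0,1)$, there is a graph $G$ with $\alpha(G)\le2s$ and $\lambda_{k,s}(f_G)\le\varepsilon$.*

*Proof.* Put $D=2k$. Take $\nu$ from Proposition 1 with $V=[D]$ and $p=1-\varepsilon/2$. For large $R$, take the system of Proposition 2 with $m=2s+1$ and $\delta=1/R$. The implied constants below depend only on $k$, $s$ and $\varepsilon$. In particular, they absorb the total variation of $\nu$.

*Step 1: the graph.* The vertex set is $[n]=V_1\sqcup\dots\sqcup V_R$. Two distinct vertices $u,v$ are adjacent in $G$ unless $u\in V_i$ and $v\in V_j$ with $i\ne j$ and $w_{ij}(u,v)>0$. A stable set meets each $V_i$ at most once, so $\alpha(G)\le2s$ by Proposition 2(i).

*Step 2: the tensor.* Let $I\subseteq[D]$, let $\ell:I\to[R]$ be injective, and let $H$ be a $K_m$-free graph on $I$. Let $\mu_{\ell,H}$ be the measure on $\prod_{i\in I}V_{\ell(i)}\subseteq[n]^I$ with density $\prod_{ij\in H}w_{\ell(i)\ell(j)}$ relative to the uniform probability measure.

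By (6), its marginal on $I'\subseteq I$ is within $O(1/R)$ of $\mu_{\ell|I',H[I']}$ in $\ell_1$-norm. In particular, its mass is $1+O(1/R)$. Define the symmetric tensor

$$Y=R^{-D}\sum_{\ell:[D]\to[R]\text{ injective}}\ \sum_H\nu(H)\,\mu_{\ell,H}.$$

Only $K_m$-free graphs occur, by Proposition 1(ii). We have $L_Y(1)=1+O(1/R)$.

The value $L_Y(f_G)$ is the mass that the marginal on two positions gives to pairs that are equal or adjacent in $G$. The measure associated with an edge on these positions gives such pairs mass zero. The measure associated with a non-edge gives them mass at most one, and its $\nu$-weight is $1-p$. Thus
$$L_Y(f_G)\le\varepsilon/2+O(1/R).$$

*Step 3: the defect.* Fix a partition (4). We make three changes to the slices, each of total cut norm $O(1/R)$.

(a) Replace each $H$ by $H'=H[S\cup A]\cup H[S\cup B]$. Every deleted edge joins $A$ to $B$ or meets $O$. In the first case, each test in (5) ignores one endpoint. In the second, both ignore the endpoint in $O$. So Proposition 2(ii) bounds the cost of each deletion.

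(b) After summing over $O$, the measure $\mu_{\ell,H'}$ factors as
$$\mu_{\ell|S,H[S]}(z)\,\rho(a)\,\rho'(b).$$
Here $\rho\ge0$ is determined by $z$, $\ell|A$ and $H[S\cup A]$, and $\rho'$ is determined by the same rule from $z$, $\ell|B$ and $H[S\cup B]$. Normalize them to probability vectors $\bar\rho$ and $\bar\rho'$, replacing a zero vector by the uniform one. The change in $\ell_1$-norm is
$$\sum_z\mu_{\ell|S,H[S]}(z)\,\big|\,\|\rho\|_{\ell_1}\|\rho'\|_{\ell_1}-1\big|.$$
This is the distance between $\mu_{\ell|S,H[S]}$ and the $S$-marginal of $\mu_{\ell,H'}$, so it is $O(1/R)$.

(c) Extend the sum to all $\ell:[D]\to[R]$ that are injective on $S\cup A$ and on $S\cup B$. This adds $O(R^{D-1})$ maps. Because of the normalization in (b), each contributes $O(R^{-D})$ in $\ell_1$-norm.

Now fix $z$, which determines $\ell|S$. If $\ell|S$ is not injective, the slice is zero. Otherwise, by Proposition 1(iii) and invariance under relabelling, the modified slice is a positive multiple of

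$$\sum_T\frac{\mu_{\ell|S,T}(z)}{\nu(T)}\,\psi_T\psi_T^\top,\qquad\psi_T=\sum_{\ell|A}\ \sum_{H_1:\,H_1[S]=T}\nu(H_1)\,\bar\rho.$$

Here $T$ ranges over graphs on $S$, and $H_1$ over graphs on $S\cup A$. Since $\nu(T)>0$ by Proposition 1(i), this matrix is positive semidefinite. Hence $\operatorname{def}(Y)=O(1/R)$.

*Step 4: repair.* Apply Lemma 1 and normalize. Since $0\le f_G\le1$ on $\Delta_n$, we obtain $L\in\mathcal L_{k,s}$ with $L(f_G)\le\varepsilon/2+O(1/R)$. Take $R$ large and use (3). ∎

**Corollary 1.** *If $2\le s\le2k$, then $\frac1{2s}\le e(k,s)\le\frac1s$.*

*Proof.* The lower bound follows from Theorem 1 and $f_G^\star\ge1/(2s)$.

The upper bound is the standard grid argument [5, 6]. For $L\in\mathcal L_{k,s}$, the numbers $L(x_z)$ form a probability distribution on $[n]^s$. Sample $z$ from it, and let $\hat x\in\Delta_n$ be the empirical distribution of its entries. Since $Q\in[0,1]^{n\times n}$, we have $L(f)\ge0$ and
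$$f^\star\le\mathbb Ef(\hat x)\le\frac1s+\frac{s-1}sL(f)\le\frac1s+L(f).\qquad∎$$

### 4.4 The $\ell_1$-norm of the moments

The second theorem concerns the stability estimate used in [15].

**Theorem 2.** *Let $s\ge1$ and $K=k-\lceil s/2\rceil\ge1$. There is $\gamma_k>0$ such that, for all $n$,*
$$\gamma_k\,n^{1/(4K)}\le N_{k,s}(n)\le n^{1/(4K)}.$$

The proof is in Appendix A.3.

**Remark 1.** In [15], the simplex $\{x\ge0:\sum_ix_i\le r\}$ is described by $r-\sum_ix_i$, by $r^2-(\sum_ix_i)^2$, and by the squarefree monomials. Suppose that only monomials of degree at most $s$ are kept. For $L\in\mathcal L_{k,s}$, the functional $q\mapsto L(q(rx))$ is then feasible, because the first two localizing matrices vanish.

By Theorem 2, feasible moment vectors can have $\ell_1$-norm of order $r^{s+1}n^{1/(4K)}$. So the bound $r/(1-r)$ behind [15, Theorem 4] does require the longer products. Theorem 1 transfers with the objective $f_G-(\sum_ix_i)^2$, and gives an error of at least $r^2(1/(2s)-\varepsilon)$. These statements concern the relaxations themselves, without the trace rescaling of the objective assumed in [15].

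## 5 Conclusion

Dimension-free accuracy $\varepsilon$ for quadratic programs over the simplex requires products of $\Theta(1/\varepsilon)$ constraints, however large the fixed order. The growing families of constraints in [15] therefore cannot be cut off at a fixed length without losing both uniform convergence and the $\ell_1$ bound.

Two quantitative questions remain. We do not determine the constant in $e(k,s)$ between $1/(2s)$ and $1/s$. Also, our graphs are very large, since the construction takes an exponential at each of about $2s$ steps. We do not know the least order, as a function of $n$, at which a fixed $s\ge2$ achieves a prescribed accuracy.

## References

1. N. Alon and N. Kahale. Approximating the independence number via the $\vartheta$-function. *Math. Program.* 80, 1998.
2. N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.* 35, 2006.
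3. L. Baldi and L. Slot. Degree bounds for Putinar's Positivstellensatz on the hypercube. arXiv:2302.12558.
4. B. Barak, S. Hopkins, J. Kelner, P. Kothari, A. Moitra and A. Potechin. A nearly tight sum-of-squares lower bound for the planted clique problem. *SIAM J. Comput.* 48, 2019.
5. I. Bomze and E. de Klerk. Solving standard quadratic optimization problems via linear, semidefinite and copositive programming. *J. Global Optim.* 24, 2002.
6. E. de Klerk, M. Laurent and P. Parrilo. A PTAS for the minimization of polynomials of fixed degree over the simplex. *Theoret. Comput. Sci.* 361, 2006.
7. E. de Klerk and D. Pasechnik. Approximation of the stability number of a graph via copositive programming. *SIAM J. Optim.* 12, 2002.
8. M. Freedman, L. Lovász and A. Schrijver. Reflection positivity, rank connectivity, and homomorphism of graphs. *J. Amer. Math. Soc.* 20, 2007.
9. J. B. Lasserre. Global optimization with polynomials and the problem of moments. *SIAM J. Optim.* 11, 2001.
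10. M. Laurent and L. F. Vargas. On the exactness of sum-of-squares approximations for the cone of $5\times5$ copositive matrices. arXiv:2205.05381.
11. R. Meka, A. Potechin and A. Wigderson. Sum-of-squares lower bounds for planted clique. *STOC*, 2015.
12. T. Motzkin and E. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.* 17, 1965.
13. A. Razborov. Flag algebras. *J. Symbolic Logic* 72, 2007.
14. A. Sah, M. Sawhney, J. Tidor and Y. Zhao. A counterexample to the Bollobás–Riordan conjectures on sparse graph limits. *Combin. Probab. Comput.* 30, 2021.
15. D. Stilck França and N. H. A. Mai. Quantum speed-ups for solving semidefinite relaxations of polynomial optimization. arXiv preprint, November 2025.
16. A. Taveira Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L. F. Vargas and J. Vera. Optimal degree bounds for sum-of-squares representations. arXiv:2610.24638.

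## A Proofs

### A.1 Proof of Proposition 1

Put $\chi_e(H)=(1_{e\in H}-p)/\sqrt{p(1-p)}$ and $\chi_F=\prod_{e\in F}\chi_e$. These functions form a basis, orthonormal for independent edges of probability $p$. Specifying a compatible, invariant family $\nu$ therefore amounts to specifying an isomorphism-invariant function $\theta(F)=\nu(\chi_F)$ of finite edge sets, with $\theta(\emptyset)=1$.

Call $F$ *thin* if some vertex has degree between $1$ and $2s-1$. We arrange (ii), (iii) and

(iv) $\theta(F)=0$ for every thin $F$.

Every nonempty graph on at most $2s$ vertices is thin, so (iv) implies (i). For $|S|\le s$, the conditional expectation given $H[S]$ is then
$$\nu(\varphi\mid S)=\sum_T\nu(\varphi\chi_T)\chi_T,$$
where $T$ ranges over graphs on $S$. Property (iii) is equivalent to

$$\nu(\varphi\psi)=\nu\big(\varphi\,\nu(\psi\mid S)\big)\tag{7}$$

for all functions $\varphi$ of $H[S\cup A]$ and $\psi$ of $H[S\cup B]$. This is automatic when $A$ or $B$ is empty.

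We use induction on $|V|$. Suppose that $\theta$ is defined, and (ii)–(iv) hold, on all smaller vertex sets.

A *separation* is a partition $\Sigma=(S,A,B)$ of $V$ with $|S|\le s$ and $A,B\ne\emptyset$. It *splits* $F$ if no edge of $F$ joins $A$ to $B$. The right side of (7) involves only smaller vertex sets. It defines a functional $\nu_\Sigma$ on the span of the $\chi_F$ with $F$ split by $\Sigma$. Let $F_A$ and $F_B$ be the edges of $F$ meeting $A$ and $B$, respectively. Then

$$\nu_\Sigma(\chi_F)=\sum_{T,T'}\theta(F_A\cup T)\,\theta(F_B\cup T')\,\nu(\chi_T\chi_{T'}\chi_{F[S]}),\tag{8}$$

where $T$ and $T'$ range over graphs on $S$.

**Claim 1.** *Let $\Sigma$ split $F$. If $F$ is thin, then $\nu_\Sigma(\chi_F)=0$. If some vertex of $V$ is isolated in $F$, then $\nu_\Sigma(\chi_F)=\theta(F)$.*

*Proof.* Let $v$ have degree $d$, with $1\le d\le2s-1$. Up to exchanging $A$ and $B$, there are three cases.

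- If $v\in A$, every $F_A\cup T$ is thin.
- If $v\in S$ has neighbours on both sides, one side, say $A$, contains at most $s-1$ of them. The degree of $v$ in $F_A\cup T$ is then between $1$ and $2s-2$, so this graph is thin.
- If $v\in S$ has no neighbour in $B$, only graphs $T'$ with no edge at $v$ contribute, by (iv). The last factor in (8) then vanishes unless $T$ and $F[S]$ have the same edges at $v$. In that event $v$ has degree $d$ in $F_A\cup T$, which is thin.

In all cases (8) vanishes.

Now let $v$ be isolated. If $v\in S$, only graphs $T,T'$ with no edge at $v$ contribute, by (iv). Thus, wherever $v$ lies, (8) reduces to the same expression on $V\setminus\{v\}$. By induction it equals $\theta(F)$. ∎

**Claim 2.** *If $\Sigma$ and $\Sigma'=(S',A',B')$ both split $F$, then $\nu_\Sigma(\chi_F)=\nu_{\Sigma'}(\chi_F)$.*

*Proof.* We use the standard uncrossing of vertex separations. By Claim 1, we may assume that all degrees are at least $2s$. Each of $A,B,A',B'$ then has more than $s$ vertices, so none lies inside the other separator.

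Consequently, after possibly exchanging $A'$ and $B'$, both $X=A\cap A'$ and $X'=B\cap B'$ are nonempty. Put
$$\partial X=\big((A\cup S)\cap(A'\cup S')\big)\setminus X,\qquad\partial X'=\big((B\cup S)\cap(B'\cup S')\big)\setminus X'.$$
Then $|\partial X|+|\partial X'|=|S|+|S'|\le2s$. By symmetry, assume $|\partial X|\le s$.

Write $\chi_F=\varphi\psi$, where $\varphi$ collects the edges meeting $X$. It is a function of $H[X\cup\partial X]$. Put $\bar\varphi=\nu(\varphi\mid\partial X)$.

By definition, $\nu_\Sigma(\varphi\psi)$ is the expectation on $S\cup A$ of $\varphi$ times a function of $H[(S\cup A)\setminus X]$. Apply (7) on this smaller vertex set, with separator $\partial X$. It gives $\nu_\Sigma(\varphi\psi)=\nu_\Sigma(\bar\varphi\psi)$. The same holds for $\Sigma'$.

Finally, $\bar\varphi\psi$ is a linear combination of functions $\chi_{F'}$ in which $F'$ is split by both separations and has no edge meeting $X$. By Claim 1, the two functionals agree on each of these. ∎

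Now define $\theta(F)$ for the graphs $F$ on $V$ without isolated vertices, in order of increasing number of edges.

1. If $F$ is thin, put $\theta(F)=0$.
2. If some $\Sigma$ splits $F$, put $\theta(F)=\nu_\Sigma(\chi_F)$.
3. If neither rule applies and $F$ contains $K_{2s+1}$, choose $\theta(F)$ so that $\nu(F\subseteq H)=0$. This determines it uniquely, since $1_{F\subseteq H}=\prod_{e\in F}\big(p+\sqrt{p(1-p)}\,\chi_e\big)$.
4. In all other cases, put $\theta(F)=0$.

The rules are invariant under relabelling. By the two claims, they are consistent and give (iii) and (iv).

By inclusion–exclusion, (ii) follows if $\nu(F\subseteq H)=0$ for every $F$ containing $K_{2s+1}$. There are three cases.

- Suppose some vertex $v$ has degree $d\le2s-1$. It lies outside the clique. By (iv) and induction, $\nu(F\subseteq H)=p^d\,\nu(F-v\subseteq H)=0$.
- Suppose a separation splits $F$. The clique lies on one side, say in $S\cup A$. Then (7), together with (ii) on $S\cup A$, gives zero.
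- Otherwise, rule 3 applies.

This completes the induction. ∎

### A.2 Proof of Proposition 2

We begin with a gadget that imposes a prescribed weight on a triangle.

A *block* consists of independent uniform lists $a,b\in[M]^c$ and independent uniform permutations $\zeta_1,\dots,\zeta_c$ of $[M]$. Given $\alpha,\beta:[M]\to[0,\kappa]$ of mean one, put $\omega=\mathbb E_l[\alpha(l)\beta(l)]$ and

$$P=\frac Mc\sum_{r=1}^c1_{a_r=b_r},\qquad F=\prod_{r=1}^c\alpha(\zeta_r(a_r)),\qquad F'=\prod_{r=1}^c\beta(\zeta_r(b_r)).$$

Then $\mathbb E[PFF']=\omega\le\kappa$, and a product of at most two of $P,F,F'$ has mean one.

**Lemma 2.** *Fix $\kappa\ge1$ and $\eta>0$. If $c$ is large enough, and then $M$ is large enough, the following hold for all such $\alpha,\beta$ and all tests $g,g'$:*

*(a) $|\mathbb E[(P-\omega)FF'\,g(a,\zeta)\,g'(b,\zeta)]|\le\eta$;*

*(b) $|\mathbb E[(F-1)F'\,g(a,b)\,g'(b,\zeta)]|\le\eta$;*

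*(c) $|\mathbb E[(F-\omega)PF'\,g(a,b)\,g'(b,\zeta)]|\le\eta$.*

*Proof.* (a) Fix $\zeta$, and relabel so that every permutation is the identity. Give the entries of $a$ independent laws with density $\alpha$. Let $\bar g$ be the mean of $g$, and let $g_r(l)$ be its mean with $a_r$ fixed to $l$. Define $\bar g'$ and $g'_r$ similarly, using $\beta$. The expression in (a) equals
$$\frac1c\sum_r\mathbb E_l\big[\alpha\beta\,(g_rg'_r-\bar g\bar g')\big].$$
The variables $g_r(a_r)-\bar g$ are the projections of $g$ onto orthogonal subspaces. Hence $\sum_r\mathbb E_l[\alpha(g_r-\bar g)^2]\le1$, and likewise for $g'$. Cauchy–Schwarz gives the bound $2\kappa/\sqrt c$.

(b) For a test $u$ on $[M]$ and a uniform permutation $\pi$, the quantity $\mathbb E_l[u(l)(\alpha(\pi(l))-1)]$ has mean zero and variance $\operatorname{Var}(u)\operatorname{Var}(\alpha)/(M-1)\le\kappa^2/(M-1)$.

Replace the factors of $F$ by $1$, one at a time. When all variables except $a_r$ and $\zeta_r$ are fixed, the rest of the integrand is a test of $a_r$ times a function of $\zeta_r$ bounded by $\kappa^{2c}$. So the total change is at most $c\kappa^{2c+1}/\sqrt{M-1}$.

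(c) The $r$th term of $P$ amounts to setting $a_r=b_r$. In that term, remove the other factors of $F$ as in (b). What remains is
$$\mathbb E\Big[F'g'\cdot\frac1c\sum_rg_r(b)\big(\alpha(\zeta_r(b_r))-\omega\big)\Big]$$
for some tests $g_r$. Fix $b$ and use $F'$ as a probability density for $\zeta$. The variables $\alpha(\zeta_r(b_r))$ are then independent, lie in $[0,\kappa]$, and have mean $\omega$. The remaining expression is therefore at most $\kappa/\sqrt c$ in absolute value. ∎

*Proof of Proposition 2 for $R=m$.* We use induction on $m$. For $m=2$, take singletons and $w_{12}=0$. Property (ii) is vacuous.

Suppose $(V_i,w_{ij})$ works on $[m]$ with parameter $\delta_0$. We construct a system on $\{0,1,\dots,m\}$. The new vertex $0$ holds permutations that decode each of its neighbours into a vertex of the old system.

*Construction.* For each pair $ij$, choose functions $\alpha^{ij}_v,\alpha^{ji}_{v'}:[M]\to\{0,\kappa\}$ of mean one, indexed by $v\in V_i$ and $v'\in V_j$, such that

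$$\mathbb E_l\big[\alpha^{ij}_v(l)\,\alpha^{ji}_{v'}(l)\big]=w_{ij}(v,v').\tag{9}$$

To do so, give each $(v,v')$ its own subset of $[M]$ of density $w_{ij}(v,v')/\kappa^2$, and put it in both supports. Then fill each support up to density $1/\kappa$ with unused points. This works for a large integer $\kappa$ and all multiples $M$ of a fixed integer. Thus $\kappa$ is fixed before $\eta$, $c$ and $M$.

Take an independent block $(a^{ij},a^{ji},\zeta^{ij})$ for each unordered pair in $[m]$, with $\zeta^{ji}=\zeta^{ij}$. The new coordinates are
$$u_i=(a^{ij})_{j\ne i}\quad(i\ge1),\qquad u_0=(\zeta^{ij})_{ij}.$$
Let $P^{ij}$ be the function $P$ of block $ij$, and let $F^{ij}_v=\prod_r\alpha_v^{ij}(\zeta_r^{ij}(a_r^{ij}))$. The new weights are
$$w'_{ij}=P^{ij},\qquad w'_{0i}=\mathbb E_{v\in V_i}\prod_{j\ne i}F^{ij}_v.$$

*Property (i).* Suppose all new weights are positive at some point. For each $i$, choose $v_i$ with $F^{ij}_{v_i}>0$ for all $j$. Since $P^{ij}>0$, the two lists in block $ij$ agree in some entry. So the supports of $\alpha^{ij}_{v_i}$ and $\alpha^{ji}_{v_j}$ meet. By (9), $w_{ij}(v_i,v_j)>0$ for every pair, contradicting (i) for the old system.

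*Property (ii).* Let $H$ be a non-complete graph on $\{0,\dots,m\}$, and let $N$ be the set of neighbours of $0$. Then $H[N]$ is $K_m$-free. We have $w'_H=\mathbb E_v\Theta^v_H$, where
$$\Theta_H^v=\prod_{ij\in H,\ i,j\ge1}P^{ij}\ \prod_{i\in N}\prod_{j\ne i}F^{ij}_{v_i}.$$

For fixed $v$, this is a product of independent nonnegative block factors. The factor of block $ij$ has mean $w_{ij}(v_i,v_j)$ if $ij\in H[N]$, and mean one otherwise. Applying Lemma 2 in one block, with the others fixed, therefore costs at most $\eta'=\kappa^{m^2}\eta$. For an endpoint outside $N$, we use the constant function $1$ in place of $\alpha$ or $\beta$.

*Case 1: $e=0i$.* One test ignores $u_0$ and the other ignores $u_i$. In each block $ij$, apply Lemma 2(c) if $ij\in H$, and Lemma 2(b) otherwise. At a cost of $m\eta'$, this replaces $\Theta_H^v$ by
$$\Theta^v_{H-e}\prod_{j:\,ij\in H[N]}w_{ij}(v_i,v_j).$$
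The function $\Theta^v_{H-e}$ is nonnegative, does not depend on $v_i$, and has mean $w_{H[N\setminus\{i\}]}(v)$. By (6) for the old system,
$$\|w'_H-w'_{H-e}\|_e\le m\eta'+\mathbb E\big|\mathbb E_{v_i}w_{H[N]}-w_{H[N\setminus\{i\}]}\big|\le m\eta'+m\delta_0.$$

*Case 2: $e=ij$ with $i,j\ge1$.* The test $g$ ignores $u_j$, and $g'$ ignores $u_i$. Lemma 2(a) replaces $P^{ij}$ by a constant, at a cost of $\eta'$. If $i$ or $j$ lies outside $N$, the constant is $1$ and we are done. Otherwise it is $w_{ij}(v_i,v_j)$, and it remains to bound

$$\mathbb E_v\Big[(w_{ij}-1)\,\mathbb E\big[\Theta^v_{H-e}\,gg'\big]\Big].\tag{10}$$

Let $y$ denote all new coordinates except $u_i$ and $u_j$. Factor
$$\Theta^v_{H-e}=\Theta_*(y)\,\Theta_i(u_i,y)\,\Theta_j(u_j,y),$$
where $\Theta_i$ and $\Theta_j$ collect the factors involving $u_i$ and $u_j$. They depend on $v$ only through $v_i$ and $v_j$, respectively, while $\Theta_*$ depends on neither. Since $\Theta_i\ge0$,
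$$\mathbb E_{u_i}[\Theta_ig]=\mathbb E_{u_i}[\Theta_i]\ \tilde g(v_i,y)$$
for a test $\tilde g$. Similarly we obtain a test $\tilde g'(v_j,y)$.

The function $\mathbb E_{u_i}[\Theta_i]$ has one factor of the form $\mathbb E_a[PF]$ for each edge $it\in H-e$ with $t\ge1$. Lemma 2(a), with its first test equal to $1$, gives
$$\mathbb E\big[F'\,|\mathbb E_a[PF]-\omega|\big]\le\eta.$$
We may therefore replace all these factors, for both $i$ and $j$, by their constants $\omega$, at a cost of $2m\eta'$. Expression (10) becomes
$$\mathbb E_v\,\mathbb E_y\big[\Theta_*(y)\,(w_{ij}-1)\,w_J(v)\,\tilde g(v_i,y)\,\tilde g'(v_j,y)\big],$$
where $J$ consists of the edges of $H[N]-e$ meeting $\{i,j\}$.

Fix $y$ and the other coordinates of $v$. The average over $v_i,v_j$ is bounded by $\Theta_*(y)$ times the normalized cut norm of $(w_{ij}-1)w_J$. That norm does not depend on $y$, and $\mathbb E_y\Theta_*=w_{H[N\setminus\{i,j\}]}(v)$. So the whole expression has absolute value at most $\|w_{H[N]}-w_{H[N]-e}\|_e\le\delta_0$.

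In both cases the error is at most $m\delta_0+3m\eta'$. Choosing first $\delta_0$ and then $\eta$ small completes the induction.

*General $R$.* For each $m$-element set $I\subseteq[R]$, take an independent copy $(V_i^I,w^I_{ij})$ of the system just constructed, with parameter $\delta'\le m^{-2}$. Put
$$V_i=\prod_{I\ni i}V_i^I,\qquad w_{ij}=\prod_{I\ni i,j}w_{ij}^I.$$
Then $w_H=\prod_Iw^I_{H[I]}$, which proves (i).

If $H$ is $K_m$-free, each factor has mean at most $2$, by (6). Deleting $e$ in one copy at a time gives
$$\|w_H-w_{H-e}\|_e\le\binom Rm2^{\binom Rm}\delta'.$$
This is at most $\delta$ for small $\delta'$. ∎

### A.3 Proof of Theorem 2

*Upper bound.* Fix $L\in\mathcal L_{k,s}$ and $z\in[n]^{s-1}$, and put $L'(q)=L(x_zq)$. Then $L'(x_iq^2)\ge0$ for $\deg q\le K$.

Let $\ell$ be a linear form with coefficients in $[-1,1]$. For $q,q'$ of degree at most $K$, two applications of Cauchy–Schwarz give

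$$|L'(\ell qq')|\le\sum_i\sqrt{L'(x_iq^2)\,L'(x_iq'^2)}\le\sqrt{L'(q^2)\,L'(q'^2)}.\tag{11}$$

Taking $q'=\ell q$ shows that $L'(\ell^2q^2)\le L'(q^2)$ when $\deg q<K$. Taking $q=1$ and averaging over forms $\ell$ with random signs gives $\sum_iL'(x_i^2)\le L'(1)$.

Put $\ell_i=\sum_j\operatorname{sign}(L'(x_ix_j))\,x_j$. By (11),
$$\sum_iL'(x_i\ell_i^{2K})\le\sum_i\sqrt{L'(x_i^2\ell_i^{2K-2})\,L'(\ell_i^{2K})}\le\sum_i\sqrt{L'(x_i^2)\,L'(1)}\le\sqrt n\,L'(1).$$

Let $t=n^{1/(4K)}$. The univariate polynomial $u^{2K}-2Kt^{2K-1}u+(2K-1)t^{2K}$ is nonnegative, hence SOS. Substitute $u=\ell_i$, multiply by $x_i$, apply $L'$, and sum over $i$. Since $t^{2K}=\sqrt n$, this gives
$$\sum_{i,j}|L'(x_ix_j)|\le t\,L'(1).$$
Summing over $z$ proves the upper bound.

*Lower bound.* Let $W$ be a symmetric function on $[n]^{s+1}$ whose values on distinct multisets are independent uniform signs. Put $D=2k$.

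Call a family $F$ of $(s+1)$-element subsets of $[D]$ *sparse* if every nonempty subfamily $F'$ covers at least $|F'|+s$ positions. For $t\ge1$, define
$$W_F(z)=\prod_{e\in F}W(z_e),\qquad Y=n^{-D}\sum_{F\text{ sparse},\ |F|\le2K}t^{|F|}\,W_F.$$

We first record an estimate. Suppose positions $u\ne v$ lie in a common member of a family $F$, not necessarily sparse. Fix the other coordinates, and consider the matrix
$$E(z_u,z_v)=\prod_{e\in F:\ u,v\in e}W(z_e).$$
The fixed values are distinct for all but an $O_k(1/n)$ fraction of the choices. When they are distinct, delete the rows and columns indexed by them. What remains is symmetric, with independent uniform signs above the diagonal. Hoeffding's inequality and a union bound over sign tests therefore give

$$\mathbb E\big[n^{-2}\|E\|_\square\big]=O_k(n^{-1/2}),\tag{12}$$

where the expectation is over $W$ and the fixed coordinates.

Now fix a partition (4). Consider first the families $F=F_A\cup F_B$ in which the members of $F_A$ lie in $S\cup A$ and those of $F_B$ lie in $S\cup B$. No member fits inside $S$, so the decomposition is unique. The two parts overlap in at most $s$ positions, so $F$ is sparse exactly when both parts are. A sparse part has at most $k+\lfloor s/2\rfloor-s=K$ members, so the restriction $|F|\le2K$ is automatic. These families thus contribute a positive multiple of a matrix $\psi\psi^\top$ to each slice.

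Every other family falls into one of two cases.

- Some member contains positions $u,v$ from two different sets among $A,B,O$. Fix the other coordinates. The tests in (5), and the factors of $W_F$ not included in $E$, each depend on at most one of $z_u,z_v$. So (12) bounds the contribution.
- Otherwise $O=\{v\}$, and $S\cup O$ is the only member containing $v$. Averaging over $z_v$ produces the factor $\mathbb E_{z_v}W(z_S,z_v)$, whose expected absolute value is at most $n^{-1/2}$.

Hence $\mathbb E_W\operatorname{def}(Y)=O_k(t^{2K}n^{-1/2})$.

Estimate (12) also gives $\mathbb E_W|\mathbb E_zW_F|=O_k(n^{-1/2})$ for every nonempty $F$. Let $f=\sum_zW(z)x_z$ and $e_0=[s+1]$. Then
$$L_Y(1)=\sum_Ft^{|F|}\,\mathbb E_zW_F,\qquad L_Y(f)=\sum_Ft^{|F|}\,\mathbb E_zW_{F\triangle\{e_0\}}.$$
So some choice of $W$ satisfies
$$\operatorname{def}(Y)+|L_Y(1)-1|+|L_Y(f)-t|=O_k(t^{2K}n^{-1/2}).$$

Take $t=\tau n^{1/(4K)}$, with $\tau>0$ small in terms of $k$. Suppose $t\ge3$. Since $|f|\le1$ on $\Delta_n$, Lemma 1 and normalization give $L\in\mathcal L_{k,s}$ with
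$$\sum_{z\in[n]^{s+1}}|L(x_z)|\ge L(f)\ge\frac{t-1}2\ge\frac t3.$$
If $t<3$, the trivial bound $N_{k,s}(n)\ge1$ gives the same conclusion. The theorem follows with $\gamma_k=\tau/3$. ∎
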